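# Recommendations as Halfspaces: The Exact Cost of Learning Top-k Lists from Biased Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse propensity scoring (IPS) estimates the quality of a top-$k$ recommendation without bias, which suggests training a matrix factorization on that estimate. We determine how many ratings such training needs when nothing is assumed about the rating matrix. For $U$ users, $I$ items and rank $d$, the critical number is
$$\lceil d/2\rceil\,(U+I)\,(I/k)\log(I/k).$$
At every multiple of this number, and under one mild restriction on the dimensions, we find the exact limiting guarantees of the best learner and of IPS-based empirical risk minimization. The latter is suboptimal. Under a standard model of self-selection, it can recommend one-star items at sample sizes where an average of 3.7 stars is guaranteed to be attainable.

## 1 Introduction

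Recommender systems are judged by a short list of items per user, and they are trained on ratings that users chose to give. Schnabel et al. (2016) showed that IPS removes the resulting selection bias for two tasks: rating prediction (Task 1) and list quality (Task 2). Their framework for Empirical Risk Minimization (ERM) covers both. Their matrix factorization method addresses only Task 1, and they describe the other objectives as harder to optimize.

We ask a question that comes before optimization. *How many biased ratings does it take to compete with the best rank-$d$ recommendation, and does propensity-scored ERM make the best use of them?* In keeping with their discriminative approach, we treat the rating matrix as arbitrary.

We make three contributions. First, we determine the metric entropy of rank-$d$ top-$k$ recommendations, including its leading constant. It is $\lceil d/2\rceil(U+I)\log(I/k)$, so only about half of the parameters count. The lower bound uses a new construction in which users and items reach their maximal entropy simultaneously. Second, we derive the exact limiting minimax guarantee and a learner that approaches it. Third, we derive the exact guarantee of propensity-scored ERM. For small regret under the observation model of Schnabel et al., it needs $81/16$ times as much data as necessary.

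## 2 Related Work

The closest learning theory is that of Srebro et al. (2004), who bound the generalization error of low-rank sign predictions by counting sign patterns. Together with relative deviation bounds (Li et al., 2001), this gives the order of magnitude of our upper bound. It does not give the constant, a lower bound for lists, or the behavior of IPS. Alon et al. (2016) count matrices of given sign rank up to a constant factor in the exponent. Work on collaborative ranking typically assumes a low-rank choice model or bounds a pairwise loss (Oh et al., 2015; Park et al., 2015). Saito et al. (2020) derive an unbiased training loss for implicit feedback. To our knowledge, no sharp sample size was known for our problem.

A related literature asks which top-$k$ patterns embeddings can represent (Weller et al., 2025; Wang et al., 2026; Bangachev et al., 2026). Its classical construction places items on the moment curve (Alon et al., 1985). Applied to blocks of items, that construction gives each user $\lceil d/2\rceil$ free choices, but each item only one. Our construction gives $\lceil d/2\rceil$ to both. The matching upper bound applies the shallow packing lemma (Ezra, 2014; Dutta et al., 2016) to rows and columns in turn.

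Pessimism is well established in counterfactual learning (Swaminathan & Joachims, 2015). Our learner is an instance of relative-entropy robust optimization (Van Parys et al., 2021), and is close to empirical likelihood (Karampatziakis et al., 2020) and logarithmic smoothing (Sakhi et al., 2024). What is new is the exact radius and the matching lower bound. That bound uses the planting argument in the form given by Mossel et al. (2022).

## 3 Learning Lists under Selection Bias

Take the Movie-Lovers example of Schnabel et al. with $q$ genres of $k$ movies each, and let user $u$ favor genre $t_u$. For large $q$, a constant predicts the ratings almost as well as the true model. Yet the score $-(t_u-\mathrm{genre}(i))^2$, which has rank one up to offsets, produces a much better list than a constant does. If ratings are noisy and revealed at rate $p$, each user must pick the best of $q$ genres from about $kp$ ratings per genre. This suggests that $kp$ must be of order $\log q$. We make this exact for every rank.

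### 3.1 The Task

Ratings lie in a finite set $\mathcal R\subset[0,\infty)$ with at least two elements and maximum $r_{\max}$. The matrix $Y\in\mathcal R^{U\times I}$ is fixed and arbitrary. Each entry $e$ enters the observed set $O$ independently with known propensity $p\,g_{Y_e}$, where $0<g_r\le1$. This is the Naive Bayes propensity model of Schnabel et al., and $g\equiv1$ is uniform sampling.

A *recommendation* is a set $S$ of entries with exactly $k$ in each row. The class $\mathcal H_d$ consists of the recommendations of the form
$$S=\{(u,i):v_u^\top w_i+a_u+b_i>0\},\qquad v_u,w_i\in\mathbb R^d .$$
These are the top-$k$ lists of a rank-$d$ factorization with offsets. We may assume that no score is zero. Write
$$q=I/k,\qquad s=\lceil d/2\rceil,\qquad m=Ukp,\qquad \Gamma=s(U+I)\log q .$$
Cumulative gain and its IPS estimate are
$$\mathrm{CG}(S)=\frac1{Uk}\sum_{e\in S}Y_e,\qquad \mathrm{IPS}(S)=\frac1m\sum_{e\in S\cap O}\frac{Y_e}{g_{Y_e}} .$$
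We use the second formula for arbitrary sets of entries as well. For binary ratings, CG is precision at $k$. The *overlap* of two recommendations is $\omega(S,S')=|S\cap S'|/(Uk)$.

### 3.2 Histograms and Guarantees

Let $\pi(S)$ be the histogram of the ratings in $S$, an element of the probability simplex $\Delta$ on $\mathcal R$. Its IPS estimate is
$$\hat\pi_r(S)=\frac{|\{e\in S\cap O:Y_e=r\}|}{m\,g_r}.$$
With $\langle\alpha\rangle=\sum_r r\alpha_r$, we have $\mathrm{CG}(S)=\langle\pi(S)\rangle$ and $\mathrm{IPS}(S)=\langle\hat\pi(S)\rangle$. For nonnegative vectors define
$$D(\alpha\|\nu)=\sum_r g_r\,\varphi(\alpha_r,\nu_r),\qquad \varphi(x,y)=x\log(x/y)-x+y .$$
This divergence is jointly convex and lower semicontinuous. Hence
$$\mathcal K_t=\{(\alpha,\nu):\alpha\ge0,\ \nu\in\Delta,\ D(\alpha\|\nu)\le t\}$$
is closed and convex. It is also bounded, because $\varphi$ is superlinear in $x$.

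We fix $d\ge1$, $\mathcal R$ and $g$, and consider sequences of problems under the following conditions.

- **(A)** $q\to\infty$, $p\to0$, and $\Gamma/m\to\tau\in(0,\infty)$.
- **(B)** $\min\{U,I,q^{d+1}\}=o(U+I)$.

Under (A), the nominal number of ratings $UIp$ is asymptotic to $q\Gamma/\tau$, and $\min\{U,I\}/q\to\infty$. Condition (B) holds for every $k$ when users greatly outnumber items, or conversely. When $U\asymp I$, it asks that $q^{d+1}=o(U)$.

**Definition 3.1 (Guarantee).** A learner $\hat S$ *guarantees* $\gamma$ at $\pi\in\Delta$ if $\liminf\mathbb E\,\mathrm{CG}(\hat S)\ge\gamma$ for every sequence of rating matrices in which some $S^*\in\mathcal H_d$ has $\pi(S^*)\to\pi$.

## 4 The Effective Size of the Hypothesis Space

The statistical results rest on the following theorem. All proofs are in the appendix.

**Theorem 4.1 (Entropy of Rank-$d$ Recommendations).** *Let $q\to\infty$ and $\min\{U,I\}/q\to\infty$.*

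*(a) Under (B), for every fixed $\varepsilon\in(0,1)$ there is $\mathcal C\subset\mathcal H_d$ with $\log|\mathcal C|\le(1+o(1))\Gamma$ such that every $S\in\mathcal H_d$ differs from some member of $\mathcal C$ in at most $\varepsilon Uk$ entries.*

*(b) There is a random $S^*\in\mathcal H_d$, containing each entry with probability $1/q$, such that uniformly over all recommendations $S$,*
$$\mathbb E\exp\big(\Gamma\,\omega(S,S^*)\big)\le e^{o(\Gamma)} .$$

By (b) and Markov's inequality, any cover as in (a) has logarithmic size at least $(1-\varepsilon-o(1))\Gamma$.

The factor $s$ in (a) arises because a polytope in $\mathbb R^{d+1}$ with $n$ vertices has $O(n^s)$ faces. In (b), every user and every item receives $s$ independent colors. Which color is compared depends on the coarse classes of the user and the item. This rule turns out to have rank only $2s-1$, up to offsets.

**Proposition 4.2 (Uniform Error of IPS Histograms).** *Under (A) and (B), uniformly in $Y$,*
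$$\max_{S\in\mathcal H_d}\operatorname{dist}\big((\hat\pi(S),\pi(S)),\,\mathcal K_\tau\big)\to0\quad\text{in probability.}$$

## 5 Propensity-Scored Learning of Lists

Define, with $\min\emptyset=\infty$,
$$\Phi_t(\alpha)=\min\{\langle\nu\rangle:(\alpha,\nu)\in\mathcal K_t\},\qquad \Psi_t(G)=\min\{\langle\nu\rangle:(\alpha,\nu)\in\mathcal K_t,\ \langle\alpha\rangle\ge G\}.$$
Thus $\Phi_t$ is the lowest mean compatible with an estimated histogram, and $\Psi_t$ is the lowest mean compatible with an estimated mean. For $\pi\in\Delta$, the map $t\mapsto\Phi_t(\pi)$ is finite and convex, so it is continuous for $t>0$.

### 5.1 The Optimal Guarantee

**Theorem 5.1 (Pessimistic ERM).** *Assume (A) and (B), and let $t>\tau$. A maximizer of $\Phi_t(\hat\pi(S))$ over $\mathcal H_d$ guarantees $\Phi_t(\pi)$ at every $\pi\in\Delta$.*

When the constraint defining $\Phi_t$ is strictly feasible, Lagrange duality turns this objective into
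$$\sup_{\beta>0,\ \mu<\min_r(r+\beta g_r)}\ \Big\{\mu-\beta t+\frac\beta m\sum_{e\in S\cap O}\log\Big(1+\frac{Y_e-\mu}{\beta g_{Y_e}}\Big)\Big\}.$$
It therefore modifies IPS by a baseline and a logarithm. The proofs do not use this form.

A lower bound must exclude learners that simply replay items they have seen rated highly. Call a learner *fresh* if $\sup_Y\mathbb E|\hat S\cap O|=o(Uk)$. This includes every learner that recommends unrated items. By Lemma A.1, it also includes every learner with output in $\mathcal H_{d'}$, for any fixed $d'$.

**Theorem 5.2 (Lower Bound).** *Under (A), no fresh learner guarantees more than $\Phi_\tau(\pi)$ at $\pi$, even if it is randomized and knows $\pi$.*

So $\Phi_\tau(\pi)$ is the supremum of the attainable guarantees, and one family of learners approaches it at all $\pi$ simultaneously.

### 5.2 The Guarantee of IPS

Call a maximizer of $\mathrm{IPS}(S)$ over $\mathcal H_d$ an *IPS-ERM*. This is the learner of Schnabel et al. applied to CG. Their self-normalized estimator has the same maximizers.

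**Theorem 5.3 (Exact Guarantee of IPS-ERM).** *Under (A) and (B), with any tie-breaking rule, the largest guarantee of IPS-ERM at $\pi$ is $\Psi_\tau(\langle\pi\rangle)$.*

## 6 Consequences

### 6.1 How many ratings are needed?

The regret of a learner is $\max_{S\in\mathcal H_d}\mathrm{CG}(S)-\mathbb E\,\mathrm{CG}(\hat S)$.

**Corollary 6.1 (Worst-Case Regret).** *Under (A) and (B), the minimax regret of fresh learners and the worst-case regret of IPS-ERM converge, respectively, to*
$$\rho^*(\tau)=\max_{(\alpha,\nu)\in\mathcal K_\tau,\ \alpha\in\Delta}\langle\alpha-\nu\rangle,\qquad \rho^{\rm IPS}(\tau)=\max_{(\alpha,\nu)\in\mathcal K_\tau}\big[\min\{\langle\alpha\rangle,r_{\max}\}-\langle\nu\rangle\big].$$
*As $\tau\to0$, these are asymptotic to $\sigma_*\sqrt{2\tau}$ and $\sigma_{\rm IPS}\sqrt{2\tau}$, where*
$$\sigma_*=\max_{r>r'}\frac{r-r'}{\sqrt{g_r}+\sqrt{g_{r'}}}\ <\ \sigma_{\rm IPS}=\max_r\frac r{\sqrt{g_r}} .$$

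Taking the large-size limit first, a small regret $\varepsilon$ is therefore reached at
$$UIp\ \sim\ \frac{2\sigma_*^2}{\varepsilon^2}\,\Big\lceil\frac d2\Big\rceil\,(U+I)\,\frac Ik\log\frac Ik .$$
In particular, rank $2s$ costs the same as rank $2s-1$. As $\tau\to\infty$, the minimax regret tends to the full range of the rating scale.

Theorems 5.1 and 5.2 also hold when quality is measured by DCG@$k$ with discounts normalized to sum to one. The reason is that the normalized weights $1/\log(1+j)$, $j\le k$, approach the uniform weights in total variation as $k\to\infty$.

### 6.2 How much does IPS-ERM lose?

For precision at $k$ under uniform sampling, $\sigma_*=1/2$ and $\sigma_{\rm IPS}=1$. IPS-ERM then needs four times as many ratings as necessary.

The default ML100K observation model of Schnabel et al. has $g=(\tfrac1{64},\tfrac1{16},\tfrac14,1,1)$ on one to five stars. Here $\sigma_*=32/9$ and $\sigma_{\rm IPS}=8$, so the factor is $81/16$.

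At moderate $\tau$ the failure can be complete. Write $\delta_r$ for a point mass. Take this $g$, $\tau=0.064$ and $\pi=\delta_5$, so that some rank-$d$ recommendation consists almost entirely of five-star items. Since
$$D(5\delta_1\|\delta_1)=(5\log5-4)/64<0.064,$$
we have $\Psi_\tau(5)=1$. Thus IPS-ERM can recommend essentially only one-star items. In contrast, $D(\delta_5\|\nu)\le0.064$ forces $\nu_5>0.68$, so $\Phi_\tau(\delta_5)>3.7$.

### 6.3 What is left open?

When $U\asymp I$ and $q^{d+1}$ is not $o(U)$, we prove only the lower bound. The results are asymptotic at fixed rank, and convergence may be slow. The propensities are assumed known. Both learners search over $\mathcal H_d$, and we make no claim about efficient computation.

## 7 Conclusions

An unbiased estimate of list quality supports learning only at a sample size proportional to $(I/k)\log(I/k)$ per user and item. The constant is set by the geometry of halfspaces and by a propensity-weighted divergence. Plain IPS does not attain it, while a pessimistic version does.

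## Appendix: Proofs

### A.1 Tools

We use three published results.

**(W)** (Warren, 1968.) A set of $N$ real polynomials of bounded degree in $\ell$ variables takes at most $(C(1+N/\ell))^\ell$ strict sign patterns, where $C$ depends only on the degree. In particular, with $\ell=(d+1)(U+I)$, this bounds the number $\Pi(N)$ of traces of $\mathcal H_d$ on any $N$ entries.

**(P)** (Ezra, 2014, Corollary 4.1.) Consider subsets cut by halfspaces from $n$ points in $\mathbb R^{d+1}$. Suppose each has at most $z$ points and any two differ in more than $\delta$ points, for integers $1\le\delta\le z\le n$ with $\delta\le n/2^{d+3}$. Then there are $O(n^sz^{d+1-s}/\delta^{d+1})$ of them. Repeated points are allowed, by perturbation.

**(S)** (Boucheron et al., 2000.) Let $f$ be the maximum, over a family of index sets, of the corresponding sums of independent $[0,1]$-valued variables. Then $f$ is self-bounding, so $\operatorname{Var}f\le\mathbb Ef$ and $\Pr(f\ge\mathbb Ef+z)\le\exp(-z^2/(2\mathbb Ef+z))$.

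**Lemma A.1.** *Assume (A).*

*(a) Let $T$ be a fixed recommendation. Let $\xi_e$, $e\in T$, be independent and uniformly bounded, with $\Pr(\xi_e\ne0)=O(p)$. Then*
$$\mathbb E\max_{S\in\mathcal H_d}\Big|\sum_{e\in S\cap T}(\xi_e-\mathbb E\xi_e)\Big|=o(m).$$

*(b) For every fixed $d'$, uniformly in $Y$, $\mathbb E\max_{S\in\mathcal H_{d'}}|S\cap O|=O(m)$.*

*Proof.* Let $N$ count the nonzero $\xi_e$, and let $M$ be the largest number of them in one $S$. Symmetrization and the maximal inequality for Rademacher sums bound the expected maximal deviation by $O(\mathbb E\sqrt{M\log(2\Pi(N))})$. By (W), Cauchy–Schwarz and Jensen, this is $O(\sqrt{\Lambda\,\mathbb EM})$, where $\Lambda=\ell\log(C(1+\mathbb EN/\ell))$. Note that $m/\ell\asymp\log q$.

In (a), $\mathbb EM\le\mathbb EN=O(m)$, so $\Lambda=o(m)$.

In (b), use all entries, the class $\mathcal H_{d'}$, and $\xi_e=\mathbf 1\{e\in O\}$. Then $\mathbb EN\le qm$, so $\Lambda=O(m)$. Hence $\mathbb EM\le m+O(\sqrt{m\,\mathbb EM})$, which gives the claim. ∎

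### A.2 Proof of Theorem 4.1(a)

The argument uses only that $|S|=UI/q$ and that the form of the score is symmetric in users and items. So assume $I\le U$. Constants may depend on $d$ and $\varepsilon$.

**Columns.** The columns of $S$ are halfspace subsets of the points $(v_u,a_u)\in\mathbb R^{d+1}$. Choose a maximal family of columns that pairwise differ in more than $\lfloor\varepsilon U/q\rfloor$ places, and list these representatives by increasing size. By (P), their number is $N\le\min\{I,Cq^{d+1}\}$. Also by (P), at most $Cj^{d+1}q^s$ of them have size at most $jU/q$.

Label each item by a representative within distance $\varepsilon U/q$ of its column. If column $i$ has $n_i$ entries, its label is at most $Cj_i^{d+1}q^s$, where $j_i=\lceil n_iq/U\rceil+1$. We have $\sum_ij_i\le3I$. There are at most $2^{3I}$ such sequences $(j_i)$, and each has $\prod_ij_i\le3^I$. Hence only $(Cq^s)^I$ labelings can occur as $S$ varies.

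Replace each item's parameters by those of its representative. This changes at most $\varepsilon Uk$ entries.

**Order type.** Perturb the $N$ representative points $(w_i,b_i)$ into general position without changing any sign. Their halfspace subsets are determined by the orientations of their $(d+2)$-tuples. By (W), there are $e^{O(N\log N)}$ possibilities (Goodman & Pollack, 1986). This is $e^{o(\Gamma)}$ by (B).

**Rows.** The labeling and the orientations determine a family of halfspace subsets of the $I$ items, and this family contains every modified row. For each $j$, fix a maximal subfamily of sets of size at most $jk$ that pairwise differ in more than $\lfloor\varepsilon k\rfloor$ places. By (P), it has at most $Cj^{d+1}q^s$ members.

If modified row $u$ has $n_u$ entries, approximate it within $\varepsilon k$ from the subfamily with $j_u=\lceil n_u/k\rceil+1$. Since $\sum_uj_u\le4U$, the same count as for columns gives $(Cq^s)^U$ possibilities.

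Thus every $S$ is within $2\varepsilon Uk$ of one of $(Cq^s)^{U+I}e^{o(\Gamma)}$ sets. Replace each set that is used by a member of $\mathcal H_d$ within that distance, and rescale $\varepsilon$. ∎

### A.3 Proof of Theorem 4.1(b)

**Construction.** Put
$$J=\lceil\log q\rceil,\quad J'=J+s-1,\quad h'=\lfloor k/s\rfloor,\quad n=\Big\lfloor\frac{I-s}{J'h'}\Big\rfloor,\quad h=\Big\lfloor\frac U{Jn}\Big\rfloor .$$
Then $n\sim sq/J$ and $h\sim U/(sq)\to\infty$. Form $J$ classes of $nh$ users and $J'$ classes of $nh'$ items. This leaves over $o(U)$ users and $o(I)$ items, with at least $s$ items left over.

For every class and every $l\in\{1,\dots,s\}$, independently, partition the class uniformly at random into $n$ equal parts. This gives colors $x_l(u),y_l(i)\in\{1,\dots,n\}$. For a user in class $c$ and an item in class $c'$, put $(u,i)$ in $S^*$ exactly when
$$l:=c'-c+1\in\{1,\dots,s\}\quad\text{and}\quad x_l(u)=y_l(i).$$
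Each such user receives $sh'$ items. Complete every list with the same $k-sh'$ leftover items, and let leftover users copy the first user. Finally, permute the items uniformly at random. Each entry then lies in $S^*$ with probability $1/q$.

**Rank.** Define the integers
$$z_l=2n(c'-c+1-l)+x_l(u)-y_l(i),\qquad T_0=0,\qquad T_l=z_1+\dots+z_l .$$
Then $z_1>\dots>z_s$, and $(u,i)\in S^*$ exactly when some $z_l$ is zero. With $B=(s+1)^2$, set
$$F(u,i)=(s+2)\sum_{l=1}^sB^{T_{l-1}+T_l}-\sum_{l=0}^sB^{2T_l}.$$
Let $T=\max_lT_l$.

- If $z_l=0$, then $T_{l-1}=T_l=T$, so $F\ge(s+2)B^{2T}-(s+1)B^{2T}>0$.
- If no $z_l$ is zero, then $T_{l-1}+T_l\le2T-1$ for all $l$, so $F\le(s(s+2)/B-1)B^{2T}<0$.

Each $T_l$ is a function of $u$ plus a function of $i$. So each of the $2s+1$ terms of $F$ is a user factor times an item factor. Divide row $u$ by the positive user factor of $B^{2T_s}$. That term becomes an item offset, and the term $B^{2T_0}=1$ becomes a user offset. The other terms have total rank at most $2s-1\le d$.

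Leftover items receive large positive or negative offsets. Hence $S^*\in\mathcal H_d$.

**Overlap.** Condition on the final permutation. Apart from $o(Uk)$ entries, $S^*$ is a disjoint union of $M=Jsn=O(q)$ blocks $\mathcal U_j\times\mathcal I_j$ of size $h\times h'$. There is one block for each choice of $c$, $l$ and color. Moreover,
$$Mhh'\sim Uk,\qquad M(h+h')\log n\sim\Gamma .$$

Fix $S$ and delete its columns with more than $\sqrt J\,U/q$ entries. There are at most $I/\sqrt J$ such columns, and each contains at most $sh$ block entries. So the overlap changes by $o(1)$. Write $S_u$ and $S^i$ for the rows and columns that remain.

If $S$ has density $\zeta_j$ in block $j$, then by averaging some user $u_j$ has $|S_{u_j}\cap\mathcal I_j|\ge\zeta_jh'$. Likewise, some item $i_j$ has $|S^{i_j}\cap\mathcal U_j|\ge\zeta_jh$. Since $\omega(S,S^*)=M^{-1}\sum_j\zeta_j+o(1)$, summing over all possible choices of these users and items gives
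$$e^{\Gamma\omega(S,S^*)}\le e^{o(\Gamma)}\sum_{(u_j,i_j)_{j\le M}}\ \prod_jn^{|S_{u_j}\cap\mathcal I_j|+|S^{i_j}\cap\mathcal U_j|}.\tag{1}$$

For a fixed choice, the expectation of the product factorizes over the independent partitions. Consider a uniform partition of $N$ elements into equal parts $A_1,\dots,A_n$, and fixed sets $C_1,\dots,C_n$. Any $a\le N$ distinct events of the form $\{x\in A_f\}$ hold together with probability at most
$$\frac{(N/n)^a}{N(N-1)\cdots(N-a+1)}\le(e/n)^a ,$$
and more than $N$ of them cannot hold together. Expanding the product below therefore gives
$$\mathbb E\,n^{\sum_f|C_f\cap A_f|}=\mathbb E\prod_f\prod_{x\in C_f}\big(1+(n-1)\mathbf 1\{x\in A_f\}\big)\le(1+e)^{\sum_f|C_f|}.$$

In (1), the fixed sets have total size at most $M(k+\sqrt J\,U/q)=O(I+U\sqrt J)=o(\Gamma)$. The number of summands is $(UI)^M=e^{O(q\log(U+I))}$. This is $e^{o(\Gamma)}$ because $(U+I)/q\to\infty$. ∎

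### A.4 Proof of Proposition 4.2

We first show that a fine cover also approximates the observed entries.

**Lemma A.2.** *Assume (A) and (B), and fix $\varepsilon\in(0,1)$. There is a deterministic $\mathcal C\subset\mathcal H_d$ with $\log|\mathcal C|\le(\tau+o(1))m$ and the following property. With probability tending to one, uniformly in $Y$, every $S\in\mathcal H_d$ has an $\tilde S\in\mathcal C$ with*
$$|S\triangle\tilde S|\le\varepsilon Uk\quad\text{and}\quad|(S\triangle\tilde S)\cap O|\le\varepsilon m .$$

*Proof.* Take the cover of Theorem 4.1(a) at a scale $\eta\le\varepsilon$. Let $\mathcal A$ consist of the sets $S\triangle\tilde S$ of size at most $\eta Uk$, where $S\in\mathcal H_d$ and $\tilde S\in\mathcal C$.

Couple $O\subset O^+\subset\Omega$ as follows. The set $\Omega$ contains each entry independently with probability $p/\eta$, and $O^+$ keeps each element of $\Omega$ independently with probability $\eta$.

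Suppose some $A\in\mathcal A$ has $|A\cap O^+|>\varepsilon m$. Given $O^+$, the size of $A\cap\Omega\setminus O^+$ has mean at most $m$. So it is at most $2m$ with probability at least $1/2$.

Given $\Omega$, consider a fixed trace $A\cap\Omega$. It can have more than $\varepsilon m$ elements kept and at most $2m$ discarded only if at least $\varepsilon m$ of its first $\lceil\varepsilon m\rceil+\lfloor2m\rfloor$ elements are kept. This has probability at most $2^{3m+1}\eta^{\varepsilon m}$.

With probability tending to one, $|\Omega|\le2qm/\eta$. By (W), $\mathcal A$ then has at most $|\mathcal C|\,\Pi(2qm/\eta)\le e^{Cm}$ traces for all large sizes, where $C$ does not depend on $\eta$. The failure probability is thus at most $2e^{Cm}2^{3m+1}\eta^{\varepsilon m}+o(1)$. Choose $\eta$ with $\varepsilon\log(1/\eta)>C+3$. ∎

Now fix $S$. The counts $N_r=mg_r\hat\pi_r(S)$ are independent binomials with means $\lambda_r=mg_r\pi_r(S)$, and
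$$mD(\hat\pi(S)\|\pi(S))=\sum_r\varphi(N_r,\lambda_r).$$
Chernoff's bound gives $\Pr(\varphi(N_r,\lambda_r)\ge z)\le2e^{-z}$. Hence, for $0<\beta<1$,
$$\mathbb E\,e^{\beta mD(\hat\pi(S)\|\pi(S))}\le(2/(1-\beta))^{|\mathcal R|}.$$

Given $t>\tau$, choose $\beta$ with $\beta t>\tau$. A union bound puts the pairs $(\hat\pi(\tilde S),\pi(\tilde S))$ of all $\tilde S\in\mathcal C$ in $\mathcal K_t$, with probability tending to one. By Lemma A.2, the pair of every $S\in\mathcal H_d$ is then within $O(\varepsilon)$ of $\mathcal K_t$. Let $\varepsilon\downarrow0$ and $t\downarrow\tau$. The compact sets $\mathcal K_t$ decrease to $\mathcal K_\tau$, which completes the proof. ∎

### A.5 Proof of Theorem 5.1

Let $(\alpha,\nu)\in\mathcal K_\tau$ be nearest to $(\hat\pi(S),\pi(S))$. Let $\nu'$ mix $\nu$ with the uniform distribution, giving the latter a small fixed weight $\eta$. By convexity, $D(\alpha\|\nu')\le\tau+O(\eta)<t$.

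The coordinates of $\nu'$ are bounded below. So $D(\cdot\|\nu')$ is uniformly continuous on bounded sets, uniformly in $\nu$. By Proposition 4.2, with probability tending to one, $D(\hat\pi(S)\|\nu')\le t$ for all $S\in\mathcal H_d$. As $\eta$ is arbitrary,
$$\Phi_t(\hat\pi(S))\le\mathrm{CG}(S)+o_P(1)\quad\text{uniformly in }S.$$

By Chebyshev's inequality, $\hat\pi(S^*)\to\pi$ in probability. The function $\Phi_t$ is lower semicontinuous because $\mathcal K_t$ is compact. Therefore
$$\mathrm{CG}(\hat S)\ge\Phi_t(\hat\pi(\hat S))-o_P(1)\ge\Phi_t(\hat\pi(S^*))-o_P(1)\ge\Phi_t(\pi)-o_P(1).$$
Boundedness of CG gives the claim in expectation. ∎

### A.6 Proof of Theorem 5.2

Let $X_e\in\mathcal R\cup\{\varnothing\}$ record what is observed at entry $e$. For $\alpha\ge0$, let $P_\alpha$ give probability $pg_r\alpha_r$ to each $r$ and the rest to $\varnothing$. Fix a strictly positive $\nu\in\Delta$.

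Under $\mathbb Q$, the $X_e$ are independent with law $P_\nu$. Under $\mathbb P_\alpha$, we first draw $S^*$ from Theorem 4.1(b), and use $P_\alpha$ on $S^*$ and $P_\nu$ elsewhere. The likelihood ratio of the data is
$$Z=\mathbb E_{S'}L_{S'},\qquad L_A=\prod_{e\in A}\frac{P_\alpha(X_e)}{P_\nu(X_e)},$$
where $S'$ is an independent copy of $S^*$.

**Lemma A.3.** *Assume (A) and $D:=D(\alpha\|\nu)<\tau$. Under $\mathbb P_\alpha$, we have $\log Z\le o_P(m)$, and $\mathbb E\,\omega(\hat S,S^*)\to0$ for every learner.*

*Proof.* For $e\in S^*$, the log likelihood ratio of $X_e$ is a constant plus a bounded variable that vanishes when $X_e=\varnothing$. Its mean is $pD+O(p^2)$. By Lemma A.1(a), with probability tending to one,
$$\log L_{S\cap S^*}\le mD\,\omega(S,S^*)+o(m)\quad\text{for all }S\in\mathcal H_d .$$

Condition on $S^*$ and on data inside $S^*$ for which this holds. The factors outside $S^*$ are independent with mean one. For fixed $x\in[0,1]$, put
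$$Z_x=\mathbb E_{S'}\big[L_{S'}\mathbf 1\{\omega(S',S^*)\ge x\}\big].$$
By Theorem 4.1(b), the conditional mean of $Z_x$ is at most
$$e^{o(m)}e^{-x(\Gamma-mD)}\,\mathbb E_{S'}e^{\Gamma\omega(S',S^*)}\le e^{-x(\tau-D)m+o(m)}.$$
Markov's inequality at $x=0$ gives the first claim.

For every $\eta>0$, we have $\mathbb P_\alpha(Z\le e^{-\eta m})=\mathbb E_{\mathbb Q}[Z\mathbf 1\{Z\le e^{-\eta m}\}]\le e^{-\eta m}$. Hence $Z_x/Z\to0$ in probability for each $x>0$. This ratio is the posterior mass of overlap at least $x$ with $S^*$. So a posterior draw has expected overlap $o(1)$ with $S^*$.

Equivalently, the posterior marginals $\mu_e=\mathbb P_\alpha(e\in S^*\mid X)$ satisfy $\mathbb E\sum_e\mu_e^2=o(Uk)$. Cauchy–Schwarz now gives
$$\mathbb E|\hat S\cap S^*|=\mathbb E\sum_{e\in\hat S}\mu_e=o(Uk).\qquad∎$$

Given $\varepsilon>0$, choose a strictly positive $\nu$ with $D(\pi\|\nu)<\tau$ and $\langle\nu\rangle\le\Phi_\tau(\pi)+\varepsilon$. To do so, take a minimizer at a slightly smaller radius and mix in a little of the uniform distribution.

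Draw the ratings independently from $\pi$ on $S^*$ and from $\nu$ elsewhere. The data then have law $\mathbb P_\pi$. Given $S^*$ and the data, an unobserved rating outside $S^*$ has mean $\langle\nu\rangle+O(p)$. Therefore
$$\mathbb E\,\mathrm{CG}(\hat S)\le\langle\nu\rangle+O(p)+r_{\max}\,\mathbb E\Big[\omega(\hat S,S^*)+\frac{|\hat S\cap O|}{Uk}\Big].\tag{2}$$

By Lemma A.3 and freshness, the right side is $\langle\nu\rangle+o(1)$. Also $\pi(S^*)\to\pi$ in probability. So there are deterministic realizations of $(S^*,Y)$ with $\pi(S^*)\to\pi$ and $\mathbb E[\mathrm{CG}(\hat S)\mid Y]\le\langle\nu\rangle+o(1)$. ∎

### A.7 Proof of Theorem 5.3

Let $G=\langle\pi\rangle$. IPS-ERM satisfies $\mathrm{IPS}(\hat S)\ge\mathrm{IPS}(S^*)=G+o_P(1)$. Proposition 4.2 and compactness then give $\mathrm{CG}(\hat S)\ge\Psi_\tau(G)-o_P(1)$. It remains to prove the converse.

**The instance.** Given $\varepsilon_0>0$, there are $\alpha$ and a strictly positive $\nu\in\Delta$ with
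$$\langle\alpha\rangle>G,\qquad D(\alpha\|\nu)<\tau,\qquad\langle\nu\rangle\le\Psi_\tau(G)+\varepsilon_0 .$$
To obtain them, mix an optimal pair with a small amount of $((1+\eta)\nu_1,\nu_1)$. Here $\eta$ is small, and $\nu_1$ is strictly positive and so close to $\delta_{r_{\max}}$ that $(1+\eta)\langle\nu_1\rangle>r_{\max}$.

Define
$$\kappa(\theta)=\sum_rg_r\nu_r(e^{\theta r/g_r}-1),\qquad\alpha^\theta_r=\nu_re^{\theta r/g_r}.$$
The quantity $D(\alpha^\theta\|\nu)=\theta\langle\alpha^\theta\rangle-\kappa(\theta)$ increases from $0$ to $\infty$ with $\theta\ge0$. Fix $\theta$ at which it equals $\tau$, and put $F=\langle\alpha^\theta\rangle$. Fenchel's inequality gives $\theta\langle\alpha\rangle-\kappa(\theta)\le D(\alpha\|\nu)<\tau$, so $F>G$.

Use the random ratings of Section A.6, whose data have law $\mathbb P_\pi$.

**Noise alone reaches $F$.** Let $V=\max_{S\in\mathcal H_d}\mathrm{IPS}(S)$, and take $\alpha'=\alpha^{\theta'}$ with $0<\theta'<\theta$. Under $\mathbb P_{\alpha'}$, we have $\mathrm{IPS}(S^*)\to\langle\alpha'\rangle$ in probability, and $\log Z\le o_P(m)$ by Lemma A.3. Changing measure gives, for every $\varepsilon>0$,
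$$\mathbb Q(V\ge\langle\alpha'\rangle-\varepsilon)\ge e^{-o(m)}.$$

A constant multiple of $mV$ satisfies (S). The tail bound forces $\liminf\mathbb E_{\mathbb Q}V\ge\langle\alpha'\rangle$. The variance bound and $\theta'\uparrow\theta$ then give $V\ge F-o_P(1)$ under $\mathbb Q$.

Generate $\mathbb P_\pi$ from $\mathbb Q$ by redrawing the data on an independent $S^*$. The previous maximizer loses at most a fraction $1/q$ of its IPS value in conditional expectation. Hence $V\ge F-o_P(1)$ under $\mathbb P_\pi$ as well.

**Overlap with $S^*$ lowers the estimate.** Take the cover $\mathcal C$ of Lemma A.2, fix $S\in\mathcal C$, and write $\omega=\omega(S,S^*)$. Then
$$\mathbb E\big[e^{\theta m\,\mathrm{IPS}(S\setminus S^*)}\mid S^*\big]\le e^{m(1-\omega)\kappa(\theta)}.$$
Since $\kappa(\theta)=\theta F-\tau$, it follows that
$$\Pr\big(\mathrm{IPS}(S\setminus S^*)\ge(1-\omega)F+\varepsilon\mid S^*\big)\le e^{-m(\tau(1-\omega)+\theta\varepsilon)}.$$
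By Theorem 4.1(b), the average of this bound over $S^*$ is at most $e^{-m(\tau+\theta\varepsilon)+o(m)}$. A union bound covers all of $\mathcal C$. Lemma A.2 extends the estimate to $\mathcal H_d$ with error $O(\varepsilon)$.

Lemma A.1(a) gives $\mathrm{IPS}(S\cap S^*)=\omega G+o_P(1)$ uniformly in $S$. Since $\varepsilon$ is arbitrary,
$$\mathrm{IPS}(S)\le F-(F-G)\,\omega(S,S^*)+o_P(1)\quad\text{uniformly over }\mathcal H_d .$$

As $V\ge F-o_P(1)$ and $F>G$, every maximizer has overlap $o_P(1)$ with $S^*$. By (2) and Lemma A.1(b), $\mathbb E\,\mathrm{CG}(\hat S)\le\langle\nu\rangle+o(1)$. Choose deterministic realizations as in Section A.6, and let $\varepsilon_0\downarrow0$. ∎

### A.8 Proof of Corollary 6.1

Pass to subsequences along which the histogram of the best recommendation converges, and apply Theorems 5.1–5.3. The function $\rho^*$ is concave, hence continuous for $\tau>0$, so we may let $t\downarrow\tau$. This gives the two limits.

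Taylor's theorem gives $\varphi(x,y)=(x-y)^2/(2\xi)$ for some $\xi$ between $x$ and $y$. As $\tau\to0$, we have $\alpha-\nu\to0$ uniformly on $\mathcal K_\tau$. So Cauchy–Schwarz yields
$$\sum_r\sqrt{g_r}\,|\alpha_r-\nu_r|\le(1+o(1))\sqrt{2\tau}.$$
Under this constraint, $\langle\alpha-\nu\rangle\le(\sigma_{\rm IPS}+o(1))\sqrt{2\tau}$. If also $\sum_r(\alpha_r-\nu_r)=0$, then $\alpha-\nu$ is a sum of transfers between pairs of ratings, and the constant improves to $\sigma_*$.

To attain $\sigma_*$, take a maximizing pair $r>r'$. Let $\nu$ be proportional to $\sqrt{g_r}\,\delta_r+\sqrt{g_{r'}}\,\delta_{r'}$, and move mass from $r'$ to $r$.

To attain $\sigma_{\rm IPS}$, take a maximizing $r$, let $\nu=\delta_r$, and add mass at $r$. If $r=r_{\max}$, first shift $O(\sqrt\tau)$ of the mass of $\nu$ to a lower rating, so that $\langle\alpha\rangle\le r_{\max}$.

Finally, $\sigma_*<\sigma_{\rm IPS}$ because $(r-r')/(\sqrt{g_r}+\sqrt{g_{r'}})<r/\sqrt{g_r}$ whenever $r>r'\ge0$. ∎

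## References

- Alon, Frankl, Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.
- Alon, Moran, Yehudayoff. Sign rank versus VC dimension. COLT, 2016.
- Bangachev, Bresler, Kogan, Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- Boucheron, Lugosi, Massart. A sharp concentration inequality with applications. Random Structures & Algorithms, 2000.
- Dutta, Ezra, Ghosh. Two proofs for shallow packings. Discrete & Computational Geometry, 2016.
- Ezra. Shallow packings in geometry. arXiv:1412.5215, 2014.
- Goodman, Pollack. Upper bounds for configurations and polytopes in $\mathbb R^d$. Discrete & Computational Geometry, 1986.
- Karampatziakis, Langford, Mineiro. Empirical likelihood for contextual bandits. NeurIPS, 2020.
- Li, Long, Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.
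- Mossel, Niles-Weed, Sun, Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.
- Oh, Thekumparampil, Xu. Collaboratively learning preferences from ordinal data. NIPS, 2015.
- Park, Neeman, Zhang, Sanghavi, Dhillon. Preference completion: Large-scale collaborative ranking from pairwise comparisons. ICML, 2015.
- Saito, Yaginuma, Nishino, Sakata, Nakata. Unbiased recommender learning from missing-not-at-random implicit feedback. WSDM, 2020.
- Sakhi, Aouali, Alquier, Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS, 2024.
- Schnabel, Swaminathan, Singh, Chandak, Joachims. Recommendations as treatments: Debiasing learning and evaluation. ICML, 2016.
- Srebro, Alon, Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. NIPS, 2004.
- Swaminathan, Joachims. Counterfactual risk minimization: Learning from logged bandit feedback. ICML, 2015.
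- Van Parys, Mohajerin Esfahani, Kuhn. From data to decisions: Distributionally robust optimization is optimal. Management Science, 2021.
- Wang, Yin, Liu, Tong, Song, Wong, See. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.
- Warren. Lower bounds for approximation by nonlinear manifolds. Transactions of the AMS, 1968.
- Weller, Boratko, Naim, Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
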